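# Exact Asymptotics and Optimal Spectrum Control for Large-Vocabulary Softmax Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The output embedding matrix of a language model typically has one singular value far above the rest. Spectrum control counters this degeneration by steering the singular values toward a prior. It has not been known which prior is right, how it depends on word frequencies, or whether the method can beat weight decay. We answer these questions for a softmax layer on Gaussian hidden states, as the vocabulary size $N$, the dimension and the sample size grow together. The main step is a uniform bound showing that training cannot overfit the softmax normalizer, which reduces the problem to one word at a time. We obtain closed forms, to leading order, for the trained embeddings, their singular values, and the training and test losses. Unequal frequencies force an outlying singular value on every optimal learner, and we compute the cost of removing it. For the remaining singular values we derive an explicit prior under which spectrum control is asymptotically Bayes optimal. When the true embeddings are anisotropic, its perplexity is smaller than that of weight decay by a power of $N$.

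## 1 Introduction

A neural language model predicts the next word by multiplying a hidden state with an embedding matrix and applying a softmax. Gao et al. (2019) observed that the trained matrix degenerates, with one direction dominating its spectrum. Wang et al. (2020) proposed *spectrum control*, which pulls the singular values toward a polynomial or exponential profile, and reported gains in language modeling and translation. They chose the profile by experiment and found that the better choice depends on the size of the dataset. They also asked how the frequency information in word representations relates to the singular value distribution.

Their generalization bound cannot settle these questions, since it is only an upper bound and carries a factor $N$. Comparing priors requires the test loss itself. Exact high-dimensional results for softmax regression are available when the number of classes is fixed, whereas a vocabulary has far more classes than dimensions.

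In this paper we solve the problem with a growing vocabulary and fixed Gaussian hidden states. The critical scale is reached when a word occurs about $d/\log N$ times, where $d$ is the dimension. Under Zipf's law, this means that the number of tokens is proportional to the number of parameters. Our results are as follows.

- **The trained layer has a closed form.** Under weight decay, each embedding is an explicit multiple of the mean hidden state of its word. This gives the losses, a sharp memorization threshold, and a formula for the singular values in terms of the frequencies (Theorem 4.2).
- **The outlier is necessary.** Every learner with asymptotically optimal test loss has it, even when the true matrix does not. Suppressing it multiplies the best attainable perplexity by an explicit power of $N$ (Theorem 4.4).
- **Spectrum control is optimal for the rest of the spectrum.** Under a condition on the signal strength, minimizing the training loss with an explicit prior attains the Bayes loss. Weight decay in general does not (Theorem 4.6).

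Section 5 extends the analysis of both training methods to Zipf's law.

## 2 Related Work

Gao et al. (2019) explained degeneration through words that are absent or nearly absent from the training data. Biś et al. (2021) identified a common shift of all embeddings, which Stollenwerk & Stollenwerk (2025) attributed to Adam. Kar (2026) studied how adaptive optimizers distort the probabilities of rare tokens. Cheng (2026) showed that log-frequencies contribute a rank-one term to the population logits, and Godey et al. (2024) connected degeneration to the softmax bottleneck. The outlier found here has a different source. It survives centering, does not depend on the optimizer, and exceeds the log-frequency term by a factor of order $\log N$.

Another line of work gives exact asymptotics for logistic regression (Cover, 1965; Sur & Candès, 2019) and for softmax regression with a fixed number of classes (Loureiro et al., 2021; Tan & Bellec, 2023). Wu & Sahai (2023) let the number of classes grow and determined when minimum-norm interpolation classifies correctly. Chen et al. (2026) derived scaling laws for sketched softmax regression. To our knowledge, the limiting losses and embeddings of cross-entropy training with a growing number of classes had not been determined in a regime that includes memorization.

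Several of our ingredients have precedents. Owen (2007) showed that an infinitely rare class affects logistic regression only through its mean. The scale $d\approx 2m\log(n/m)$ for separating $m$ points out of $n$ appears in Donoho & Tanner (2009), and Giorlandino et al. (2026) derived a related capacity constant for associative memories by methods of statistical physics. The normalizer is a random energy model (Derrida, 1981), and its near constancy is central to Arora et al. (2016). Our proofs use soft covering (Wyner, 1975) and a sparsification step similar in spirit to De et al. (2024). Theorem 4.6 is a cross-entropy counterpart of singular value shrinkage for squared loss (Efron & Morris, 1972).

## 3 Problem Setup

**Notation:** We write $\ell=\log N$ and $z_+=\max(z,0)$. The singular values of $\mathbf A$ are $\sigma_1(\mathbf A)\ge\sigma_2(\mathbf A)\ge\cdots$, and $\|\mathbf A\|_2$, $\|\mathbf A\|_F$, $\|\mathbf A\|_*$ are its spectral, Frobenius and nuclear norms. A contraction is a matrix with $\|\mathbf A\|_2\le1$. The vector $\mathbf g$ is standard Gaussian in $\mathbb R^d$. For a quantity indexed by words, $\mathrm{Var}$ is its variance under uniform weights and $\mathrm{Var}_\pi$ its variance under frequency weights. "With high probability" means with probability tending to one as $N\to\infty$. Constants $c,C>0$ depend only on the fixed parameters.

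### 3.1 The Softmax Layer

Word $i$ occurs $n_i$ times in the training set. Put $n=\sum_i n_i$ and $\pi_i=n_i/n$. The true embeddings and the hidden state of a token $t$ with label $y_t$ are

$$\mathbf w_i^*\sim\mathcal N\Big(\mathbf 0,\frac{2\ell}{d}\boldsymbol\Gamma\Big),\qquad \mathbf h_t=\mathbf w^*_{y_t}+\mathbf g_t,\qquad \mathbf g_t\sim\mathcal N(\mathbf 0,\mathbf I_d),$$

with all $\mathbf w_i^*$ and $\mathbf g_t$ independent. A test token has label $i$ with probability $\pi_i$ and fresh noise. By Bayes' rule, its label given its hidden state follows a softmax model with embeddings $\mathbf w_i^*$ and biases $\log\pi_i-\|\mathbf w_i^*\|^2/2$.

A *layer* is a pair $(\mathbf W,\mathbf b)$, where $\mathbf b\in\mathbb R^N$ and $\mathbf W\in\mathbb R^{N\times d}$ has rows with $\|\mathbf w_i\|\le R\sqrt\ell$. The cap $R\ge2$ is an arbitrary constant. The normalizer is

$$\Lambda(\mathbf h)=\log\sum_{i=1}^N e^{\langle\mathbf w_i,\mathbf h\rangle+b_i},$$

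and the loss on $(\mathbf h,y)$ is $\Lambda(\mathbf h)-\langle\mathbf w_y,\mathbf h\rangle-b_y$. Let $L_{S,i}$ be the average training loss on word $i$, let $L_S=\sum_i\pi_iL_{S,i}$, and let $L_{\mathcal D}$ be the test loss. The perplexity is $e^{L_{\mathcal D}}$. A common shift of the biases changes no loss. We call a layer *normalized* if this shift is chosen so that $\mathbb E\Lambda(\mathbf g)=0$.

In a model without explicit biases, their role is played by the component of the embeddings along the mean hidden state. We model this by the hidden state $(\mu,\mathbf h)$ with $0<\mu\le\sqrt d$, so that the full embedding matrix is

$$\mathbf E=[\,\mathbf b/\mu,\ \mathbf W\,].$$

The singular values of $\mathbf W$ interlace those of $\mathbf E$. We call them the *bulk*.

### 3.2 The Large-Vocabulary Regime

Let $\xi_1\ge\dots\ge\xi_d$ be the eigenvalues of $\boldsymbol\Gamma$. Define

$$s^2=\frac1d\sum_k\xi_k,\qquad x_i=\frac{d}{2n_i\ell},\qquad a_i^2=s^2+x_i .$$

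To leading order, $s^2$ is the fraction of a word's entropy that its context explains. We call $x_i$ the *rarity* of word $i$. The mean $\bar{\mathbf h}_i$ of its training hidden states has covariance $\frac{2\ell}{d}(\boldsymbol\Gamma+x_i\mathbf I)$, so $\|\bar{\mathbf h}_i\|^2\approx2\ell a_i^2$.

**Assumption 3.1.** For a constant $A>1$:

1. $\ell^3\le d\le N^{1-1/A}$.
2. $1/A\le\xi_k\le A$ for all $k$, and $s^2\le1-1/A$.
3. $\ell^{-A}\le x_i\le A$ for all $i$, and $\chi:=\frac1N\sum_i 1/x_i\le\ell^{1/10}$.

This assumption is in force throughout Section 4. We call the frequencies *comparable* if moreover $x_i\ge1/A$ for all $i$. Note that $\pi_i=1/(N\chi x_i)$.

## 4 Main Results

### 4.1 Reduction to Single Words

A *probe* is a family $\mathbf u_i=\mathbf D\mathbf u_i^0$, $i\le N$, where $\mathbf D$ is a contraction, $\|\mathbf u_i^0\|^2\le2\ell+C$, and $|\langle\mathbf u_i^0,\mathbf u_j^0\rangle|\le C$ for $i\ne j$. For a layer and any family of vectors $\mathbf u_i$, define

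$$e_i=-\langle\mathbf w_i,\bar{\mathbf h}_i\rangle-b_i,\qquad f_i=-\langle\mathbf w_i,\mathbf w_i^*\rangle-b_i,\qquad c_i(\mathbf u)=\langle\mathbf w_i,\mathbf u_i\rangle+b_i+\ell-\tfrac12\|\mathbf u_i\|^2 .$$

Each quantity involves only one word. All proofs are in the appendices.

**Theorem 4.1.** With high probability, the following hold simultaneously for all normalized layers and all probes:

$$\Big|L_{\mathcal D}-\sum_i\pi_if_i\Big|\le C\ell^{3/4},\tag{4.1}$$

$$\sum_i\pi_i\,(e_i-L_{S,i})_+\le C\ell^{3/4},\tag{4.2}$$

$$\sum_i\pi_i\,c_i(\mathbf u)_+\le C\ell^{3/4}.\tag{4.3}$$

Conversely, let $\mathbf w_i=\mathbf B_i\bar{\mathbf h}_i$ for deterministic matrices with $\|\mathbf B_i\|_2\le C$, and take the *calibrated* biases $b_i=-\ell-\|\mathbf w_i\|^2/2$. Then with high probability

$$L_S\le\sum_i\pi_i(e_i)_++C\ell^{3/4},\qquad L_{\mathcal D}\le\sum_i\pi_if_i+C\ell^{3/4}.\tag{4.4}$$

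The losses are of order $\ell$, so the errors are of lower order. Because the bounds are uniform, they also apply to nonconvex constraints.

### 4.2 Weight Decay

Fix $\tau>0$ and consider the objective

$$F(\mathbf W,\mathbf b)=L_S+\frac{\lambda}{2n}\|\mathbf W\|_F^2,\qquad\lambda=\frac{\tau d}{2\ell}.$$

Define a shrinkage factor and a radius for each word:

$$\alpha_i=\alpha(x_i)=\min\Big\{\frac1{1+\tau x_i},\ 1-\sqrt{(1-a_i^{-2})_+}\Big\},\qquad r_i=\alpha_ia_i .$$

**Theorem 4.2.** With high probability, every normalized layer with $F\le\min F+C\ell^{3/4}$ has the following properties.

(i) *Embeddings.*

$$\frac1N\sum_i\|\mathbf w_i-\alpha_i\bar{\mathbf h}_i\|^2=o(\ell),\qquad\frac1N\sum_i\big|b_i+\ell(1+r_i^2)\big|=o(\ell).$$

(ii) *Losses.*

$$\sum_i\pi_i\big|L_{S,i}-\ell(1+r_i^2-2\alpha_ia_i^2)\big|=O(\ell^{7/8}),$$

$$L_{\mathcal D}=\ell\sum_i\pi_i(1+r_i^2-2\alpha_is^2)+O(\ell^{7/8}).$$

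(iii) *Spectrum.* Let $\hat\sigma_k^2=\frac{2\ell}{d}\sum_i\alpha_i^2(\xi_k+x_i)$. Then

$$\frac1d\sum_k\big(\sigma_k(\mathbf W)-\hat\sigma_k\big)^2=o\Big(\frac{N\ell}{d}\Big),\qquad\sigma_1(\mathbf E)^2\ge\big(\mathrm{Var}(r^2)-o(1)\big)\frac{N\ell^2}{\mu^2}.$$

The last bound survives any common shift of the rows of $\mathbf E$. If the frequencies are comparable, these conclusions also hold for the minimizer of $F$ without the norm cap.

**Remark 4.3.** As $\tau\to0$, the training loss of word $i$ tends to $\ell(1-s^2-x_i)_+$. To leading order, a word is therefore memorized exactly when

$$n_i\le\frac{d}{2(1-s^2)\log N}.$$

The radius equals $a_i$ for more frequent words and $a_i-\sqrt{a_i^2-1}$ for rarer ones, so embedding length peaks at the threshold. Schakel & Wilson (2015) observed a similar non-monotone dependence on frequency in word2vec.

By (i), the embeddings lie near the paraboloid $b=-\ell-\|\mathbf w\|^2/2$. Words of different frequencies sit at different heights on it, and its axis produces the outlier. When $\mathrm{Var}(r^2)$ is bounded away from zero, $\sigma_1(\mathbf E)$ exceeds the typical bulk value by a factor of at least $c\sqrt{d\ell}/\mu\to\infty$.

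### 4.3 The Optimal Spectrum

A *learner* is any function of the training set, possibly randomized, that returns a layer. It may know $\boldsymbol\Gamma$. Let $\mathbf M$ have rows $\mathbf m_i=\boldsymbol\Gamma(\boldsymbol\Gamma+x_i\mathbf I)^{-1}\bar{\mathbf h}_i$, the posterior means of the true embeddings. Define

$$\rho_i^2=\frac1d\sum_k\frac{\xi_k^2}{\xi_k+x_i},\qquad L^{\rm opt}=\ell\Big(1-\sum_i\pi_i\rho_i^2\Big),\qquad(\sigma_k^*)^2=\frac{2\ell}{d}\sum_i\frac{\xi_k^2}{\xi_k+x_i}.\tag{4.5}$$

**Theorem 4.4.** For every learner, the following hold with high probability.

(i) $L_{\mathcal D}\ge L^{\rm opt}-C\ell^{3/4}$. The matrix $\mathbf M$ with calibrated biases has $L_{\mathcal D}\le L^{\rm opt}+C\ell^{3/4}$, and $\sigma_k(\mathbf M)=(1+o(1))\sigma_k^*$ for all $k$.

(ii) If the frequencies are comparable and $L_{\mathcal D}\le L^{\rm opt}+o(\ell)$, then

$$\sigma_1(\mathbf E)^2\ge\big(\mathrm{Var}(\rho^2)-o(1)\big)\frac{N\ell^2}{\mu^2},\qquad\frac1d\sum_k\big(\sigma_k^*-\sigma_k(\mathbf W)\big)_+=o\Big(\sqrt{\frac{N\ell}{d}}\Big).$$

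(iii) If the frequencies are comparable and $\sigma_1(\mathbf E)=o(\sqrt N\ell/\mu)$, then

$$L_{\mathcal D}\ge L^{\rm opt}+\ell\,\mathrm{Var}_\pi(\rho)-o(\ell).$$

Some learner with $\mathbf b=\mathbf 0$ attains this bound up to $o(\ell)$.

**Remark 4.5.** Since $\rho_i$ decreases strictly with $x_i$, both variances are bounded away from zero whenever $\mathrm{Var}(x)$ is. The true biases, in contrast, vary by only $O(1)$. For $\mu=\sqrt d$ the true matrix, with centered biases, thus has no outlier, yet every optimal estimate of it has one. The reason is that rare words are known less precisely than frequent ones. Holding $\sigma_1(\mathbf E)$ at the level of the bulk multiplies the best perplexity by $N^{\mathrm{Var}_\pi(\rho)+o(1)}$. Part (ii) also shows that no prior substantially below $\sigma^*$ can be optimal.

### 4.4 Spectrum Control

Following the constrained formulation of Wang et al. (2020), we minimize $L_S$ over layers with

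$$\sigma_k(\mathbf W)\le\bar\sigma_k,\qquad k=1,\dots,d.\tag{4.6}$$

In view of Theorem 4.4, the first column of $\mathbf E$ is left free. The feasible set is in general nonconvex, and it carries no information about the eigenvectors of $\boldsymbol\Gamma$. We assume that every word satisfies

$$\xi_1a_i\le\xi_1+x_i\qquad\text{and}\qquad1+\rho_i^2\ge2s^2.\tag{4.7}$$

Both inequalities hold for words that are not past the memorization threshold, that is, when $a_i\le1$. They hold for words of every rarity if $s^2\le1/2$ and $\xi_1\le2$.

**Theorem 4.6.** Assume (4.7), and let $\bar\sigma_k=(1+O(\ell^{-1/8}))\sigma_k^*$ uniformly in $k$. Consider any learner that minimizes $L_S$ under (4.6) to within $C\ell^{7/8}$. With high probability,

$$\|\mathbf W-\mathbf M\|_F^2=o(N\ell)\qquad\text{and}\qquad L_{\mathcal D}=L^{\rm opt}+O(\ell^{15/16}).$$

For every fixed $\tau>0$, the perplexity under weight decay is larger by a factor of at least $N^{\Delta-o(1)}$, where

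$$\Delta=\sum_i\pi_i\,\frac{x_i^2}{a_i^4}\cdot\frac1d\sum_k\frac{(\xi_k-s^2)^2}{\xi_k+x_i}.$$

For comparable frequencies, $\Delta$ is at least a constant times the variance of the eigenvalues of $\boldsymbol\Gamma$.

## 5 Application to Zipf's Law

Under Zipf's law, the most frequent words violate the third part of Assumption 3.1. The next result shows that they do not disturb the others. Fix $q\in(0,1]$ and $\kappa>0$, and let

$$n_i=\Big\lceil\frac{d}{2\kappa\ell}\Big(\frac Ni\Big)^q\Big\rceil,\qquad\text{so that}\qquad x_i=(1+o(1))\,\kappa\,(i/N)^q .$$

**Theorem 5.1.** Assume the first two parts of Assumption 3.1. Train on the whole vocabulary, either by minimizing $F$, or by minimizing $L_S$ under (4.6) with $\bar\sigma=\sigma^*$. In the second case assume (4.7). Let $T$ be the set of words of rank above $N/\ell^2$.

With high probability, the rows indexed by $T$, viewed as a layer for the vocabulary $T$, satisfy the conclusions of Theorem 4.2 or Theorem 4.6, respectively. The conclusions about $\mathbf W$ and about singular values also hold for the full matrix. If $q=1$, the test loss of weight decay on the whole vocabulary exceeds that of the true model by at least

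$$\int_0^\kappa\Big(\alpha(x)^2+\frac{s^2(1-\alpha(x))^2}{x}\Big)\,dx-o(1).\tag{5.1}$$

**Remark 5.2.** For $q=1$ we have $\kappa=(1+o(1))Nd/(2n)$. The WikiText-2 setting of Wang et al. (2020) gives $\kappa\approx3$. As $\tau\to0$, memorization begins at rank $2(1-s^2)n/d$. The prior (4.5) becomes

$$\sigma_k^*\ \propto\ \xi_k\sqrt{\log\Big(1+\frac{Nd}{2n\,\xi_k}\Big)} .$$

With abundant data this is proportional to $\sqrt{\xi_k}$, the true spectrum. With scarce data it is nearly proportional to $\xi_k$, so it decays twice as fast on a logarithmic scale. This agrees qualitatively with the preference of Wang et al. for exponential priors on small datasets and polynomial priors on large ones.

## 6 Conclusions and Future Work

We determined the embeddings, spectrum and losses of a softmax layer with a growing vocabulary. In this model the outlying singular value is needed for optimal prediction, while the bulk benefits from control with the prior (4.5).

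The results have limits. The hidden states are fixed and Gaussian, so encoder training and weight tying are not covered. An encoder could hide the outlier by making $\mu$ very large, which moves the anisotropy into the hidden states. Our relative error bounds decay only as powers of $\log N$. We remove the norm cap only for weight decay with comparable frequencies. Under Zipf's law we determine the test loss within $T$, but prove only the lower bound (5.1) for the whole vocabulary. Whether that bound is an equality remains open.

# Appendix

## A Proof of Theorem 4.1

**Preliminaries.** We use three standard facts (Boucheron et al., 2013; Vershynin, 2018).

**(G1)** If $f$ is $K$-Lipschitz, then $f(\mathbf g)-\mathbb Ef(\mathbf g)$ is sub-Gaussian with variance proxy $K^2$. Hence the maximum of $J$ such centered variables has mean at most $K\sqrt{2\log J}$. Also, for any law $Q$,

$$|\mathbb E_Qf-\mathbb Ef(\mathbf g)|\le K\sqrt{2\,\mathrm{KL}(Q\,\|\,\mathcal N(\mathbf 0,\mathbf I))}.$$

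**(G2)** For each word, fix a bounded number of vectors $\mathbf B\mathbf w_i^*+\mathbf B'\bar{\mathbf h}_i$, with deterministic matrices of bounded norm. With high probability, all inner products among these vectors are within $O(1)$ of their means, which are zero for distinct words. Indeed, the Hanson–Wright inequality and a union bound give deviations $O(\frac\ell d(\sqrt{d\ell}+\ell))$, and $d\ge\ell^3$. Also $\max_t\|\mathbf h_t\|\le C\sqrt d$ with high probability.

**(G3)** For at most $N$ independent centered Gaussian vectors $\mathbf z_i\in\mathbb R^d$ with covariances at most $v\mathbf I$, where $d\le N$, with probability at least $1-2e^{-d}$,

$$\Big\|\sum_i(\mathbf z_i\mathbf z_i^\top-\mathbb E\mathbf z_i\mathbf z_i^\top)\Big\|_2\le Cv\sqrt{Nd}.$$

Assumption 3.1 gives $\pi_i\le\ell^C/N$ and $n\ge cNd/\ell$. The normalizer of a layer, or of any subset of its words, is $R\sqrt\ell$-Lipschitz. The proofs in Appendices A–D use only that $\ell=\log N+O(1)$.

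**Lemma A.1.** Let $\mathbf u$ be a probe, $\nu$ a probability vector with $\nu_i\le\ell^C/N$, and $Q=\sum_i\nu_i\mathcal N(\mathbf u_i,\mathbf I)$. Every $R\sqrt\ell$-Lipschitz function $f$ satisfies $|\mathbb E_Qf-\mathbb Ef(\mathbf g)|\le C\ell^{3/4}$.

*Proof.* By (G1), it suffices to bound the divergence of $Q$ by $C\sqrt\ell$. Multiplying by $\mathbf D$ and adding independent $\mathcal N(\mathbf 0,\mathbf I-\mathbf D\mathbf D^\top)$ noise preserves the standard Gaussian and sends $\mathcal N(\mathbf u_i^0,\mathbf I)$ to $\mathcal N(\mathbf u_i,\mathbf I)$. By data processing we may therefore assume $\mathbf D=\mathbf I$.

The log-density ratio at $\mathbf u_i+\mathbf g$ is at most

$$\log\Big(1+\sum_{j\ne i}\nu_je^{\langle\mathbf u_j,\mathbf u_i+\mathbf g\rangle-\|\mathbf u_j\|^2/2}\Big)+\log\Big(1+\nu_ie^{\|\mathbf u_i\|^2/2+\langle\mathbf u_i,\mathbf g\rangle}\Big).$$

The first term has mean $O(1)$ by Jensen's inequality. The second is at most $C\log\ell+|\langle\mathbf u_i,\mathbf g\rangle|$, which has mean $O(\sqrt\ell)$. ∎

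The next lemma shows that the normalizer cannot be made small on the training set alone.

**Lemma A.2.** With high probability, every normalized layer and every set $I$ of words satisfy

$$\frac1n\sum_{t:\,y_t\in I}\Lambda(\mathbf h_t)\ge-C\ell^{3/4}.$$

*Proof.* We first replace the layer by a small part of it. Normalization gives $b_i\le\mathbb E\Lambda(\mathbf g)=0$. Put the words with $b_i<-N$ in one group. Split the others into at most $\lceil\ell^2\rceil$ groups of size at most $k=\lceil N/\ell^2\rceil$. Let $\Lambda_G$ be the normalizer of a group $G$. Since $\Lambda\le\max_G\Lambda_G+C\log\ell$, (G1) gives

$$0=\mathbb E\Lambda(\mathbf g)\le\max_G\mathbb E\Lambda_G(\mathbf g)+C\sqrt{\ell\log\ell}.$$

The first group has $\mathbb E\Lambda_G(\mathbf g)\le-N+C\ell$, so another group attains the maximum. Its normalizer $f$ satisfies $f\le\Lambda$ and $\mathbb Ef(\mathbf g)\ge-C\sqrt{\ell\log\ell}$. It belongs to the fixed class $\mathcal F$ of normalizers of at most $k$ words with biases in $[-N,0]$.

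Rounding the parameters to precision $1/N$ gives a net of $\mathcal F$ with logarithmic size $O(kd\ell)$. The rounding changes $f(\mathbf h)$ by at most $(1+\|\mathbf h\|)/N$, which is negligible both on the sample and in expectation.

Condition on the true embeddings. For fixed $f$ and $I$, the sum $\frac1n\sum_{t:y_t\in I}f(\mathbf h_t)$ is an $R\sqrt{\ell/n}$-Lipschitz function of the noise. By (G1) and a union bound over the net and the $2^N$ sets, all these sums are within

$$C\sqrt{\ell\,(kd\ell+N)/n}=O(\sqrt\ell)$$

of their means $\sum_{i\in I}\pi_i\mathbb Ef(\mathbf w_i^*+\mathbf g)$, with high probability.

Each such mean equals $\pi(I)\,\mathbb Ef(\mathbf g)+O(\ell^{3/4})$. If $\pi(I)\ge1/\ell$, this follows from Lemma A.1, because $\mathbf w^*$ is a probe by (G2). Otherwise it follows from $|f(\mathbf w_i^*+\mathbf g)-f(\mathbf g)|\le C\ell$. Since $\Lambda\ge f$, the lemma follows. ∎

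*Proof of Theorem 4.1.* Lemma A.1 with $\mathbf u=\mathbf w^*$, $\nu=\pi$ and $f=\Lambda$ gives (4.1). The difference $L_{S,i}-e_i$ is the average of $\Lambda$ over the tokens of word $i$. Lemma A.2 with $I=\{i:e_i>L_{S,i}\}$ therefore gives (4.2).

For (4.3), let $I=\{i:c_i(\mathbf u)>0\}$. Since $b_i\le0$, we have $c_i(\mathbf u)\le C\ell$, which settles the case $\pi(I)<1/\ell$. Otherwise let $\nu$ be $\pi$ conditioned on $I$, draw $Y\sim\nu$, and put $\mathbf h=\mathbf u_Y+\mathbf g$. The expected loss of the layer on $(\mathbf h,Y)$ is at least the conditional entropy of $Y$ given $\mathbf h$. The entropy of $Y$ is at least $\ell-C\log\ell$, and its mutual information with $\mathbf h$ is at most $\frac12\mathbb E\|\mathbf u_Y\|^2$. Thus

$$\mathbb E\Lambda(\mathbf h)-\sum_i\nu_i\big(\langle\mathbf w_i,\mathbf u_i\rangle+b_i\big)\ge\ell-C\log\ell-\tfrac12\sum_i\nu_i\|\mathbf u_i\|^2 .$$

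Lemma A.1 gives $\mathbb E\Lambda(\mathbf h)\le C\ell^{3/4}$, and (4.3) follows.

For calibrated biases, Jensen's inequality gives $\mathbb E\Lambda(\mathbf g)\le O(1)$, so Lemma A.1 yields the test bound in (4.4). For the training bound, put $z_{tj}=\langle\mathbf w_j,\mathbf h_t\rangle+b_j$. Then

$$L_S\le\widetilde L_S:=\frac1n\sum_t\Big[\log\Big(1+\sum_{j\ne y_t}e^{z_{tj}}\Big)+(-z_{ty_t})_+\Big].\tag{A.1}$$

Given all true embeddings and class means, a token of word $i$ has law $\mathcal N(\bar{\mathbf h}_i,(1-1/n_i)\mathbf I)$. By (G2) and Jensen's inequality, its logarithmic term has conditional mean $O(1)$. Its other term is at most $(e_i)_++|\langle\mathbf w_i,\mathbf h_t-\bar{\mathbf h}_i\rangle|$, and the last quantity has conditional mean $O(\sqrt\ell)$. Markov's inequality gives $\widetilde L_S\le\sum_i\pi_i(e_i)_++C\ell^{3/4}$ with high probability. ∎

## B Proof of Theorem 4.2

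Put

$$\mathbf v_i=\alpha_i\bar{\mathbf h}_i,\qquad t_i=1+r_i^2-2\alpha_ia_i^2=1-a_i^2+a_i^2(1-\alpha_i)^2,\qquad\omega_i=\frac{\tau x_i\alpha_i}{1-\alpha_i}.$$

The definition of $\alpha_i$ gives $t_i\ge0$, $\omega_i\le1$ and $r_i\le1$. In particular, $\mathbf v$ is a probe by (G2). If $\omega_i<1$, the second term attains the minimum defining $\alpha_i$. In that case $t_i=0$, $x_i>1-s^2\ge1/A$ and $\alpha_i\ge1/(2a_i^2)$. Consequently every word satisfies

$$\omega_it_i=t_i,\qquad\omega_i\ge c,\qquad1-\alpha_i\le Cx_i .$$

Note that $\lambda/n=\tau\pi_ix_i$ for every $i$. By (4.4) for the rows $\mathbf v_i$, any layer as in the theorem satisfies

$$F\le\sum_i\pi_i\Big(\ell t_i+\frac{\tau x_i}2\|\mathbf v_i\|^2\Big)+C\ell^{3/4}.\tag{B.1}$$

Write $c_i=c_i(\mathbf v)$ and $\boldsymbol\delta_i=\mathbf w_i-\mathbf v_i$. By (G2),

$$e_i+c_i=\ell t_i-\langle\boldsymbol\delta_i,\bar{\mathbf h}_i-\mathbf v_i\rangle+O(1).\tag{B.2}$$

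Since $\omega_i(\bar{\mathbf h}_i-\mathbf v_i)=\tau x_i\mathbf v_i$, this gives

$$\omega_ie_i+\frac{\tau x_i}2\|\mathbf w_i\|^2=\ell t_i+\frac{\tau x_i}2\|\mathbf v_i\|^2+\frac{\tau x_i}2\|\boldsymbol\delta_i\|^2-\omega_ic_i+O(1).$$

Average over $\pi$. As $L_{S,i}\ge0$ and $0\le\omega_i\le1$, (4.2) bounds the left side by $F+C\ell^{3/4}$. On the right, use $-c_i=|c_i|-2(c_i)_+$ and (4.3). Comparison with (B.1) yields

$$\sum_i\pi_i\big(x_i\|\boldsymbol\delta_i\|^2+|c_i|\big)\le C\ell^{3/4}.\tag{B.3}$$

*Part (i).* Since $\pi_ix_i=1/(N\chi)$ and $x_i\le A$, the uniform averages of $\|\boldsymbol\delta_i\|^2$ and $|c_i|$ are $O(\chi\ell^{3/4})=o(\ell)$. The claim on the biases follows from

$$b_i+\ell(1+r_i^2)=c_i-\langle\boldsymbol\delta_i,\mathbf v_i\rangle+O(1).$$

*Part (ii).* By (G2), both $\|\bar{\mathbf h}_i-\mathbf v_i\|$ and $\|\mathbf v_i-\mathbf w_i^*\|$ are at most $C\sqrt{\ell x_i}+C$. By Cauchy–Schwarz and (B.3),

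$$\sum_i\pi_i\|\boldsymbol\delta_i\|\big(\sqrt{\ell x_i}+1\big)\le C\ell^{7/8}.\tag{B.4}$$

The test loss now follows from (4.1) and the identity

$$f_i=\ell(1+r_i^2-2\alpha_is^2)+\langle\boldsymbol\delta_i,\mathbf v_i-\mathbf w_i^*\rangle-c_i+O(1).$$

Similarly, (4.2) and (B.2) give $\sum_i\pi_i(\ell t_i-L_{S,i})_+\le C\ell^{7/8}$. In the other direction, (B.1) and (B.4) give $L_S\le\ell\sum_i\pi_it_i+C\ell^{7/8}$. Together these prove the claim on the training losses.

*Part (iii).* Let $\mathbf V$ have rows $\mathbf v_i$. The eigenvalues of $\mathbb E\mathbf V^\top\mathbf V$ are $\hat\sigma_k^2$, so (G3) gives $\sigma_k(\mathbf V)^2=\hat\sigma_k^2+o(N\ell/d)$ uniformly in $k$. By Mirsky's inequality,

$$\sum_k\big(\sigma_k(\mathbf W)-\sigma_k(\mathbf V)\big)^2\le\|\mathbf W-\mathbf V\|_F^2=o(N\ell).$$

After any common shift, the first column of $\mathbf E$ has squared norm at least $N\,\mathrm{Var}(b)/\mu^2$. By (i) and $r_i\le1$,

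$$\mathrm{Var}(b/\ell)\ge2\,\mathrm{Cov}(-b/\ell,\,r^2)-\mathrm{Var}(r^2)=\mathrm{Var}(r^2)-o(1).\tag{B.5}$$

*Removing the cap.* Let $p_{ti}$ be the probabilities predicted by the unconstrained minimizer. Stationarity gives $\sum_tp_{ti}=n_i$ and $\lambda\mathbf w_i=n_i\bar{\mathbf h}_i-\sum_tp_{ti}\mathbf h_t$. The vector $(p_{ti})_t$ is thus a convex combination of indicators of sets of $n_i$ tokens. By (G1) and a union bound, with high probability every set $U$ of tokens satisfies

$$\Big\|\sum_{t\in U}\mathbf h_t\Big\|\le\sqrt{|U|d}+C|U|\sqrt\ell .$$

Hence $\|\mathbf w_i\|\le C(n_i/\lambda)\sqrt\ell$. For comparable frequencies $n_i/\lambda\le A/\tau$, so the cap is inactive once $R$ is a large enough constant. ∎

## C Proof of Theorem 4.4

*Part (i).* Normalize the returned layer. Given the training set, the vectors $\mathbf w_i^*-\mathbf m_i$ are independent centered Gaussians with covariance $O(\ell/d)\mathbf I$. So $\sum_i\pi_i\langle\mathbf w_i,\mathbf w_i^*-\mathbf m_i\rangle$ has conditional variance $O(\ell^2/d)=o(1)$. Also $\|\mathbf m_i\|^2=2\ell\rho_i^2+O(1)$ by (G2). Thus (4.1) becomes

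$$L_{\mathcal D}=L^{\rm opt}-\sum_i\pi_ic_i(\mathbf m)+O(\ell^{3/4}).\tag{C.1}$$

Since $\rho_i\le s<1$, the family $\mathbf m$ is a probe, and (4.3) gives the lower bound. The upper bound for $\mathbf M$ is (4.4). The eigenvalues of $\mathbb E\mathbf M^\top\mathbf M$ are $(\sigma_k^*)^2\ge cN\ell/d$, so (G3) gives

$$\sigma_k(\mathbf M)=\big(1+O(\sqrt{d/N})\big)\,\sigma_k^*.\tag{C.2}$$

*Part (ii).* By (C.1) and (4.3), $\sum_i\pi_i|c_i(\mathbf m)|=o(\ell)$. Let $\mathbf D$ be any contraction, and let $\eta>0$ satisfy $(1+\eta)s\le1$. Then $\mathbf u_i=(\mathbf I+\eta\mathbf D)\mathbf m_i$ is a probe with $\mathbf u_i^0=(1+\eta)\mathbf m_i$, and

$$c_i(\mathbf u)=c_i(\mathbf m)+\eta\langle\mathbf w_i-\mathbf m_i,\mathbf D\mathbf m_i\rangle-\tfrac{\eta^2}2\|\mathbf D\mathbf m_i\|^2 .$$

Apply (4.3) with $\mathbf D$ and with $-\mathbf D$, and let $\eta\to0$ slowly. Since $\pi_i\ge c/N$, we obtain, uniformly in $\mathbf D$,

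$$\sum_i|\langle\mathbf w_i-\mathbf m_i,\mathbf D\mathbf m_i\rangle|=o(N\ell).\tag{C.3}$$

Taking $\mathbf D=\mathbf I$ gives $\sum_i|b_i+\ell(1+\rho_i^2)|=o(N\ell)$. The bound on $\sigma_1(\mathbf E)$ follows as in (B.5).

Maximizing (C.3) over $\mathbf D$ gives $\|\mathbf M^\top(\mathbf W-\mathbf M)\|_*=o(N\ell)$. Let $\mathbf P$ project onto the column space of $\mathbf M$. Then

$$\|\mathbf P\mathbf W-\mathbf M\|_*\le\frac{\|\mathbf M^\top(\mathbf W-\mathbf M)\|_*}{\sigma_d(\mathbf M)}=o\Big(d\sqrt{N\ell/d}\Big).$$

The claim follows from $\sigma_k(\mathbf W)\ge\sigma_k(\mathbf P\mathbf W)$, Mirsky's inequality for the nuclear norm, and (C.2).

*Part (iii).* The returned biases have Euclidean norm $o(\sqrt N\ell)$. After normalization, there is thus a number $b_0$ with $\sum_i\pi_i|b_i-b_0|=o(\ell)$. Let $\bar\rho=\sum_i\pi_i\rho_i$ and use the probe $\mathbf u_i=\bar\rho\,\mathbf m_i/\rho_i$. The weights $\rho_i/\bar\rho$ are positive and bounded, with $\pi$-average one. So (4.3) gives

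$$C\ell^{3/4}\ge\sum_i\pi_i\frac{\rho_i}{\bar\rho}c_i(\mathbf u)=\sum_i\pi_i\langle\mathbf w_i,\mathbf m_i\rangle+b_0+\ell(1-\bar\rho^2)+o(\ell).$$

By (C.1), the first two terms on the right sum to $-L_{\mathcal D}+o(\ell)$. This proves the bound, because $\ell(1-\bar\rho^2)=L^{\rm opt}+\ell\,\mathrm{Var}_\pi(\rho)$.

By (4.4), the rows $\mathbf w_i=\mathbf u_i$ attain it. Their calibrated biases are equal up to $O(1)$, so replacing them by zero changes the loss by $O(1)$. ∎

## D Proof of Theorem 4.6

By (C.2), the matrix $(1-C\ell^{-1/8})\mathbf M$ is feasible for a large constant $C$. We have $\langle\mathbf m_i,\bar{\mathbf h}_i\rangle=2\ell s^2+O(1)$. So (4.4) and the second condition in (4.7) show that the returned layer, which we normalize, satisfies

$$L_S\le\ell\sum_i\pi_i(1+\rho_i^2-2s^2)+C\ell^{7/8}.\tag{D.1}$$

To handle the nonconvex constraint, we choose a multiplier adapted to the solution. Write $\mathbf W^\top\mathbf W=\mathbf O\,\mathrm{diag}(\sigma_k(\mathbf W)^2)\,\mathbf O^\top$ with $\mathbf O$ orthogonal, and put

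$$\mathbf G=\mathbf O\,\mathrm{diag}(\xi_k)\,\mathbf O^\top,\qquad\mathbf D(x)=\mathbf G(\mathbf G+x\mathbf I)^{-1},\qquad\mathbf u_i=\mathbf D(x_i)\bar{\mathbf h}_i .$$

Write $\|\mathbf z\|_{\mathbf G}^2=\mathbf z^\top\mathbf G^{-1}\mathbf z$. Since $\pi_ix_i$ does not depend on $i$, (4.5) and (4.6) give

$$\frac12\sum_i\pi_ix_i\|\mathbf w_i\|_{\mathbf G}^2=\frac1{2N\chi}\sum_k\frac{\sigma_k(\mathbf W)^2}{\xi_k}\le\ell\sum_i\pi_i(s^2-\rho_i^2)+C\ell^{7/8}.\tag{D.2}$$

Because $\mathbf O$ depends on the data, we need two estimates that are uniform in it. Split $[0,A]$ into $J=\lceil\ell^{1/8}\rceil$ equal intervals, and group the words by the interval containing $x_i$.

First, the vectors $\mathbf u_i^0=\frac{\xi_1}{\xi_1+x_i}\bar{\mathbf h}_i$ form a probe by (4.7). The matrices $\frac{\xi_1+x}{\xi_1}\mathbf D(x)$ are contractions and are $C$-Lipschitz in $x$. Freezing them on each interval changes $c_i(\mathbf u)$ by $O(\ell/J)$. Applying (4.3) once for each interval gives

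$$\sum_i\pi_ic_i(\mathbf u)_+\le C\big(J\ell^{3/4}+\ell/J\big)\le C\ell^{7/8}.\tag{D.3}$$

Second, (G3) shows that on each group the sum of $\pi_i\bar{\mathbf h}_i\bar{\mathbf h}_i^\top$ is within $1/d$ of its mean in spectral norm. Here we use $\pi_i\le\ell^C/N$ and $d\le N^{1-1/A}$. Freezing again, we obtain

$$\sum_i\pi_i\bar{\mathbf h}_i^\top\mathbf B(x_i)\bar{\mathbf h}_i=\frac{2\ell}d\sum_i\pi_i\,\mathrm{tr}\big(\mathbf B(x_i)(\boldsymbol\Gamma+x_i\mathbf I)\big)+O(\ell^{7/8}),\tag{D.4}$$

simultaneously for all matrix functions $\mathbf B(x)$ with spectral norm and Lipschitz constant at most $C$.

Since $\bar{\mathbf h}_i-\mathbf u_i=x_i\mathbf G^{-1}\mathbf u_i$, completing the square gives

$$e_i+\frac{x_i}2\|\mathbf w_i\|_{\mathbf G}^2=\ell-\frac12\langle\mathbf u_i,\bar{\mathbf h}_i\rangle+\frac{x_i}2\|\mathbf w_i-\mathbf u_i\|_{\mathbf G}^2-c_i(\mathbf u).\tag{D.5}$$

By (4.2), (D.1) and (D.2), the $\pi$-average of the left side is at most $\ell(1-s^2)+C\ell^{7/8}$. By (D.4) and $\mathbf D(x)(\mathbf G+x\mathbf I)=\mathbf G$,

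$$\frac12\sum_i\pi_i\langle\mathbf u_i,\bar{\mathbf h}_i\rangle=\ell s^2-\frac\ell d\sum_i\pi_i\,\mathrm{tr}\big(\mathbf D(x_i)(\mathbf G-\boldsymbol\Gamma)\big)+O(\ell^{7/8}).$$

The matrices $\mathbf G$ and $\boldsymbol\Gamma$ have the same eigenvalues. By the trace inequality for symmetric matrices, $\mathrm{tr}(\varphi(\mathbf G)(\mathbf G-\boldsymbol\Gamma))\ge0$ for every $\varphi$ that is nondecreasing on $[1/A,A]$. Take $\varphi(\xi)=\xi/(\xi+x)-x\xi/(4A^2)$. Since $\mathrm{tr}(\mathbf G(\mathbf G-\boldsymbol\Gamma))=\frac12\|\mathbf G-\boldsymbol\Gamma\|_F^2$, we get

$$\mathrm{tr}\big(\mathbf D(x)(\mathbf G-\boldsymbol\Gamma)\big)\ge cx\|\mathbf G-\boldsymbol\Gamma\|_F^2 .$$

Averaging (D.5) and using (D.3) now yields

$$\sum_i\pi_i\Big(\frac{\ell x_i}d\|\mathbf G-\boldsymbol\Gamma\|_F^2+x_i\|\mathbf w_i-\mathbf u_i\|^2+|c_i(\mathbf u)|\Big)\le C\ell^{7/8}.\tag{D.6}$$

The resolvent identity gives $\|\mathbf D(x)-\boldsymbol\Gamma(\boldsymbol\Gamma+x\mathbf I)^{-1}\|_F\le Cx\|\mathbf G-\boldsymbol\Gamma\|_F$. Apply (D.4) to the square of this difference, and then use (D.6). The result is

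$$\sum_i\pi_i\|\mathbf u_i-\mathbf m_i\|^2\le C\ell^{7/8}.$$

Together with (D.6), this gives $\|\mathbf W-\mathbf M\|_F^2\le CN\chi\ell^{7/8}=o(N\ell)$. Moreover $|c_i(\mathbf u)-c_i(\mathbf m)|\le C\sqrt\ell\,\|\mathbf u_i-\mathbf m_i\|$, so $\sum_i\pi_i|c_i(\mathbf m)|\le C\ell^{15/16}$. The test loss follows from (C.1).

Finally, $1+r_i^2-2\alpha_is^2\ge1-s^4/a_i^2$ for every value of $\alpha_i$, and direct expansion gives

$$\rho_i^2-\frac{s^4}{a_i^2}=x_i^2\Big(\frac1d\sum_k\frac1{\xi_k+x_i}-\frac1{a_i^2}\Big)=\frac{x_i^2}{a_i^4}\cdot\frac1d\sum_k\frac{(\xi_k-s^2)^2}{\xi_k+x_i}.$$

By Theorem 4.2(ii), weight decay has test loss at least $L^{\rm opt}+\ell\Delta-o(\ell)$. ∎

## E Proof of Theorem 5.1

Let $H$ be the set of the $K=\lfloor N/\ell^2\rfloor$ most frequent words. Let $n_H$ and $n_T$ be the numbers of tokens in $H$ and $T$. The vocabulary $T$ satisfies Assumption 3.1, with a larger $A$ and $\chi=O(\log\ell)$. Also $n_T\ge cNd/\ell$ and $n\le CNd$. Facts (G2) and (G3) remain valid for the whole vocabulary.

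Appendices B and D use near-optimality only through (B.1) and (D.1). We verify these bounds for the rows in $T$. Let $\mathcal L_H$ and $\mathcal L_T$ be the total training losses of the two sub-vocabularies, each with its own softmax and its own tokens. Deleting competing words lowers a loss, so

$$nL_S\ge\mathcal L_H+\mathcal L_T.\tag{E.1}$$

**The frequent words cannot gain much.** Let $\mathcal L_H^*$ be the value of $\mathcal L_H$ at the true parameters. Condition on the true embeddings, and suppose first that the $n_H$ labels are drawn independently with probabilities $n_i/n_H$. For a fixed layer, $e^{\mathcal L_H^*-\mathcal L_H}$ is then a likelihood ratio with mean one. The counts equal $(n_i)_{i\in H}$ with probability at least $(n_H+1)^{-K}$ (Cover & Thomas, 2006, Theorem 11.1.4). For the actual sample, therefore,

$$\mathbb P(\mathcal L_H\le\mathcal L_H^*-z)\le(n+1)^Ke^{-z}.$$

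Shift the biases so that the largest is zero, raise those below $-N$ to $-N$, and round all parameters to precision $1/N$. Since $\|\mathbf h_t\|\le C\sqrt d$, this increases $\mathcal L_H$ by at most $Cn/\sqrt N$. The resulting net has logarithmic size $O(Kd\ell)=O(n_T)$. A union bound shows that, with high probability, all layers satisfy

$$\mathcal L_H\ge\mathcal L_H^*-Cn_T.\tag{E.2}$$

**A comparison layer.** On $H$ use the true parameters. On $T$ use the comparison rows of Appendix B or D, with calibrated biases lowered by $2\zeta$. Here $\zeta=C_0\ell^{3/4}$ for a large constant $C_0$.

For weight decay, the rows in $H$ add $O(\lambda K\ell)=O(n_T)$ to $nF$. For spectrum control, (G3) bounds their squared spectral norm by $C\ell^{-2}N\ell/d$, so the combined layer is feasible. Also, $\sigma_k^*$ for the whole vocabulary and for $T$ differ by a factor $1+O(\ell^{-2})$. Deleting rows cannot increase singular values, so the trained rows in $T$ satisfy a constraint allowed in Theorem 4.6.

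Let $\Lambda_H$ and $\Lambda_T$ be the two normalizers of the comparison layer. The full loss of a token in $T$ is at most its term in (A.1), computed before lowering the biases, plus $2\zeta+\log(1+e^{\Lambda_H})$. The last logarithm has conditional mean $O(1)$ by (G2).

The full loss of a token in $H$ exceeds its term in $\mathcal L_H^*$ by

$$\log(1+e^{\Lambda_T-\Lambda_H})\le e^{\Lambda_T+\zeta}+(-\Lambda_H-\zeta)_+ .$$

Given the true embeddings and the tokens in $T$, the first term has mean $O(e^{-\zeta})$ by (G2).

For the second term, let $H'$ be the set of ranks in $(K/2,K]$. By (G2), $\Lambda_H(\mathbf w_i^*+\mathbf g)\ge\Lambda_{H'}(\mathbf g)-C$. The function $\Lambda_{H'}-\log\pi(H')$ is the log-density ratio of the mixture over $H'$, so its mean under that mixture is nonnegative. Since $\pi(H')\ge\ell^{-C}$, Lemma A.1 gives $\mathbb E\Lambda_{H'}(\mathbf g)\ge-\zeta/2$. By (G1), the second term has mean $O(e^{-c\sqrt\ell})$.

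By Markov's inequality, with high probability the total loss of the comparison layer is at most

$$\mathcal L_H^*+n_T\big(\widetilde L_S+C\ell^{3/4}\big),$$

where $\widetilde L_S$ is (A.1) for the vocabulary $T$. The trained layer has objective value at most that of the comparison layer. Using (E.1), (E.2) and the bound on $\widetilde L_S$ from Appendix A, we obtain (B.1) or (D.1) for its rows in $T$. This proves the first assertion.

The rows in $H$ have total squared norm $O(K\ell)=o(N\ell)$. Hence the Frobenius and bulk conclusions extend to the full matrix. Adding rows cannot decrease $\sigma_1(\mathbf E)$.

**The test loss for $q=1$.** By the chain rule for divergence, the excess test loss is at least $n_T/n$ times the excess test loss within $T$. Lemma A.1, applied to the true embeddings with calibrated biases, bounds the true loss within $T$ by $\ell(1-s^2)+C\ell^{3/4}$. By Theorem 4.2(ii), the excess is therefore at least

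$$\frac\ell n\sum_{i\in T}n_i\big(\alpha_i^2x_i+s^2(1-\alpha_i)^2\big)-C\,\frac{n_T}n\,\ell^{7/8}.$$

The last term vanishes because $n_T/n=O(\log\ell/\ell)$. Since $\ell n_i/n=(1+o(1))\,\kappa/(Nx_i)$, the sum is a Riemann sum for the integral in (5.1). ∎
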